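\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A sharp dimension threshold for kernel-based independence tests under arbitrary marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests based on the Hilbert--Schmidt Independence Criterion (HSIC) often replace permutation by a chi-squared-type mixture, or by a three-cumulant approximation to it. For Gaussian kernels the mixture is the correct limit under every fixed null distribution. We ask how large the dimensions $p$ and $q$ may be if it is to be correct under all null distributions at once. With the median kernel width, the mixture reproduces the permutation distribution, uniformly over all marginals without heavy ties, if and only if $pq=o(n^2)$. No condition on moments or on dependence among coordinates is needed. For the $\ell_1$ Laplace kernel the condition is $pq\log(2p)\log(2q)=o(n^2)$. Both are cases of one criterion for general sample spaces. When both dimensions diverge and $pq$ is at least of order $n^2$, neither another width nor the unbiased statistic restores the level. When moreover $pq/n^2\to\infty$, and for functional data, the worst-case size of the three-cumulant test tends to one. Adding $(\log n)/n$ to the critical value restores asymptotic size control in every dimension.
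\end{abstract}

\section{Introduction}

Independence is now routinely tested between objects such as gene expression profiles and curves, about whose distributions little is known. Kernel tests suit such data because a bounded kernel requires no moment assumption. Permutation gives them an exact level but is slow, so the null distribution is often approximated analytically. It is then important to know whether the approximation is as free of assumptions as the permutation test it replaces.

Formally, let $(x_i,y_i)$, $i=1,\ldots,n$, be i.i.d.\ on $\X\times\Y$ with law $P_{xy}$ and marginals $P_x,P_y$. The problem is to test
\[
H_0:P_{xy}=P_xP_y\quad\text{versus}\quad H_1:P_{xy}\ne P_xP_y .
\]
HSIC was introduced by Gretton et al.\ (2005). Its null limit is a chi-squared-type mixture, which Gretton et al.\ (2007) approximated by a Gamma law and Q.~Zhang et al.\ (2018) estimated from the spectra of the Gram matrices. Edelmann (2026) proves that the spectral method is valid for each fixed distribution. Zhang and Zhu (2023) introduced a new centering of the Gram matrices and combined it with the three-cumulant (3-c) approximation of J.-T.~Zhang (2005). Their theory requires no moment condition beyond boundedness of the kernels, and their simulations show good size control in dimensions above the sample size. Their theorems, however, keep the distribution fixed as $n$ grows.

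Results that let the dimensions grow restrict the distribution instead. Sz\'ekely and Rizzo (2013), Zhu et al.\ (2020), and Gao et al.\ (2021) obtain normal or Student limits under conditions on the coordinates or on moment ratios. Han and Shen (2021) treat Gaussian data. Huang et al.\ (2023) approximate U-statistics by Gaussian quadratic forms, with an error governed by moment ratios that depend on the unknown law. The usual median choice of the kernel width was analyzed for fixed distributions by Garreau et al.\ (2017). These works leave open the following question, which we have not seen posed. \emph{On which sample spaces, and up to which dimensions, is the approximation valid for all marginal distributions simultaneously?}

In this paper we answer it with a necessary and sufficient condition. First, we control the error for each data set by one observable number. Second, we attach an index $D(\X)$ to each sample space and show that, with the median width, the approximation is uniformly valid exactly when $D(\X)D(\Y)=o(n^2)$. The sample median need not stabilize under an arbitrary law, and a deterministic comparison of kernel widths overcomes this difficulty. Third, we show that the index has order $p$ for $\R^p$ and order $p\log(2p)$ for the $\ell_1$ distance, and we characterize the spaces where it is infinite. Lastly, we show that beyond the threshold the tests can be arbitrarily liberal, and we give a correction.

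Section~2 contains the general results. Section~3 applies them to high-dimensional and functional data, and Section~4 concludes. All proofs are in the Appendix.

\section{Main results}

Throughout, $n\ge4$, and $c,C$ are positive universal constants that may change from line to line. The spaces $\X,\Y$ are Borel subsets of separable Hilbert spaces with at least two points, and they may depend on $n$. We use the kernel
\[
K(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}
\]
on $\X$, and a kernel $L$ of the same form, with its own width, on $\Y$. By Schoenberg (1938), $\|x-x'\|^2$ may stand for any separable metric of negative type. In particular, $\ell_1^p$ denotes the space of $p$-vectors embedded so that $\|x-x'\|^2=\sum_k|x_k-x_k'|$. On it, $K$ is the Laplace kernel.

\subsection{Test statistic}

Write $K_{ij}=K(x_i,x_j)$ and
\[
r_i=\frac1{n-1}\sum_{j\ne i}K_{ij},\qquad \bar K=\frac1n\sum_i r_i,\qquad a_i=r_i-\bar K .
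\]
The centered kernel of Zhang and Zhu (2023) is $\tilde K^*_{ij}=K_{ij}-\bar K-a_i-a_j$. Let $A^*$ be this matrix with its diagonal set to zero. Their moment estimators are
\[
\hat M_1=1-\bar K,\qquad \hat M_2=\frac{\|A^*\|_F^2}{n(n-1)},\qquad \hat M_3=\frac{\tr(A^{*3})}{n(n-1)(n-2)} .
\]
Define $r_i^L,\bar L,b,\tilde L^*,B^*$, and $\hat N_1,\hat N_2,\hat N_3$ from $L$ in the same way. Their statistic is $T_n=n^{-1}\sum_{i,j}\tilde K^*_{ij}\tilde L^*_{ij}$.

With $c_n=(n-1)/(n-2)$, put $A_{ii}=0$ and $A_{ij}=K_{ij}-\bar K-c_n(a_i+a_j)$ for $i\ne j$, and define $B$ from $L$ likewise. These are the U-centered matrices of Sz\'ekely and Rizzo (2014). The rows of $A$ sum to zero, so $A$ is the least-squares residual of $(K_{ij})_{i\ne j}$ from the additive arrays $(u_i+u_j)$; see also X.~Zhang (2026). Since $A^*_{ij}=A_{ij}+(a_i+a_j)/(n-2)$ for $i\neq j$ and $\sum_{i\ne j}(a_i+a_j)(b_i+b_j)=2(n-2)a^\top b$, we have
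\begin{equation}\label{dec}
S:=n(T_n-\hat M_1\hat N_1)=\sum_{i\ne j}A_{ij}B_{ij}+\gamma\, a^\top b,\qquad \gamma=4+\frac2{n-2},
\end{equation}
and
\begin{equation}\label{pyth}
\|A^*\|_F^2=\|A\|_F^2+\frac{2\|a\|^2}{n-2}\le \|A\|_F^2+2c_n^2(n-2)\|a\|^2=\sum_{i\ne j}(K_{ij}-\bar K)^2\le n^2 .
\end{equation}
Also $\|A^*-A\|_F\le2$. Replacing $\gamma$ by $0$ in (\ref{dec}) gives $n(n-3)$ times the unbiased HSIC estimator.

We use the notation $\nu_x=1+\|A\|_F$ and $\nu_y=1+\|B\|_F$. Positive definiteness forces the squared norm of each row of $A$ to be of order $\nu_x$, rather than $\nu_x^2$.

\begin{lem}\label{rows}
For every sample and width, $|A_{ij}|\le4$, the matrix $A+4I$ is positive semidefinite, and for each $i$,
\[
\sum_jA_{ij}^2\le16\nu_x,\qquad \|a\|^2\le8\nu_x,\qquad \sum_{j\ne i}(K_{ij}-r_i)^2\le4\nu_x .
\]
\end{lem}

\subsection{Null distribution approximation}

Let $\hat\lambda_i$ and $\hat\rho_j$ be the eigenvalues of $A^*$ and $B^*$ divided by $\sqrt{n(n-1)}$. With independent standard normal variables $Z_{ij}$, set
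\[
\hat T=\hat M_1\hat N_1+\sum_{i,j}\hat\lambda_i\hat\rho_j(Z_{ij}^2-1).
\]
The \emph{mixture test} rejects when $T_n$ exceeds the upper $\alpha$-quantile of $\hat T$. The \emph{3-c test} uses the upper $\alpha$-quantile of $R=\hat\beta_0+\hat\beta_1\chi^2_{\hat d}$, whose first three cumulants are $\hat M_1\hat N_1$, $2\hat M_2\hat N_2$, and $8\hat M_3\hat N_3$. When $\hat\beta_1>0$ this is the critical value of Zhang and Zhu (2023). When $\hat M_3\hat N_3=0$ we take $R$ to be normal. The variable $\hat T$ has the same three cumulants, except for a factor $(n-2)^2/\{n(n-1)\}$ in the third.

Let $\Pr^*$ and $\E^*$ refer to a uniform permutation of $y_1,\ldots,y_n$ and to the $Z_{ij}$, with the data and widths held fixed. Define
\[
\Delta_n=\sup_t|{\Pr}^*(T_n\le t)-{\Pr}^*(\hat T\le t)|,\qquad \hat\tau=\frac1{n(\hat M_2\hat N_2)^{1/2}}\in(0,\infty].
\]
Thus $\Delta_n$ is the largest possible gap between the permutation $p$-value and the mixture $p$-value. Call a width rule \emph{marginal} if each width is a symmetric function of its own sample. For such a rule, the size of the mixture test is within $\E\Delta_n+\Pr(\hat\tau=\infty)$ of $\alpha$. Let $W$ and $Q$ be obtained from $T_n$ and $\hat T$ by subtracting $\hat M_1\hat N_1$ and dividing by $(2\hat M_2\hat N_2)^{1/2}$.

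\begin{thm}\label{perm}
For every data set and every pair of widths with $\hat\tau\le1$,
\[
|\E^*W^k-\E^*Q^k|\le C_k\hat\tau,\qquad k=1,2,\ldots,
\]
where $C_k$ depends only on $k$. There is a universal nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that $\Delta_n\le\omega(\hat\tau)$. Both statements hold for every $\gamma\in[0,5]$ in (\ref{dec}).
\end{thm}

\begin{rem}
The proof expands permutation moments over graphs, a classical device (Mantel, 1967; Kazi-Aoual et al., 1995). Lemma~\ref{rows} is what allows $\hat\tau$ alone to control every error term.
\end{rem}

\subsection{The dimension threshold}

For a law $P$ on $\X$ and a width $\sigma$, let $\tilde K$ be the kernel centered under $P$, and let $M_2=\E\tilde K^2(x,x')$, where $x,x'$ are independent with law $P$. Define
\begin{equation}\label{index}
D(\X)=\sup\Big\{1/M_2:\ (P,\sigma)\text{ satisfies }\tfrac18\le\E K(x,x')\le\tfrac78\Big\}\in[1,\infty].
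\end{equation}
The eigenvalues of $\tilde K$ have sum $1-\E K(x,x')$ and sum of squares $M_2$. Up to constants, $D(\X)$ is therefore the largest effective rank that the centered kernel can have at a width adapted to the data.

The \emph{median rule} takes $\sigma$ to be the lower median of the distances $\|x_i-x_j\|$, $i<j$, or $1$ if this median is zero. When the median is positive, $0.3\le\bar K\le0.81$. Let $\mathcal P(\X)$ be the set of all laws on $\X$ with $\Pr(x=x')\le1/4$. For such a law, Chebyshev's inequality shows that the median is positive with probability at least $1-C/n$.

For an arbitrary law, the sample median can vary over many orders of magnitude. The next lemma makes this harmless.

\begin{lem}\label{width}
Suppose that two widths, applied to the same sample, both give $\bar K\in[0.1,0.9]$. Then the ratio of the two values of $\nu_x$ is at most $C$.
\end{lem}

\begin{thm}\label{main}
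Assume $H_0$, use the median rule, and put
\[
\tau_n=\min\big\{1,\ \sqrt{D(\X)D(\Y)}/n\big\}.
\]
\begin{enumerate}
\item[(a)] For all $P_x\in\mathcal P(\X)$ and $P_y\in\mathcal P(\Y)$, we have $\Pr(\hat\tau>C\tau_n)\le C\tau_n$.
\item[(b)] If $\X$ and $\Y$ are unbounded and $n\ge C$, there are $P_x\in\mathcal P(\X)$ and $P_y\in\mathcal P(\Y)$ such that, with probability at least $c$,
\[
\E^*W^2-1\ge c\tau_n\quad\text{and}\quad \Delta_n\ge c\tau_n^2 .
\]
\end{enumerate}
Consequently, for unbounded spaces,
\[
\sup_{P_x\in\mathcal P(\X),\,P_y\in\mathcal P(\Y)}\E\Delta_n\to0
\quad\text{if and only if}\quad D(\X)D(\Y)=o(n^2).
\]
\end{thm}

\begin{rem}
By Theorems~\ref{perm} and~\ref{main}, when $\tau_n\to0$ every standardized moment is approximated with error $O_p(\tau_n)$, uniformly in the marginals. The variance attains this order. Part (a) holds for any marginal rule that keeps $\bar K$ and $\bar L$ in $[0.1,0.9]$.
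\end{rem}

\subsection{Size control}

The 3-c test has an error even when its null law is exactly a mixture. Let $\bar\alpha$ be the supremum, over finite chi-squared-type mixtures with positive coefficients, of the probability that the mixture exceeds the upper $\alpha$-quantile of its own 3-c approximation. This number depends only on $\alpha$.

\begin{cor}\label{size}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Use the median rule and let $D(\X)D(\Y)=o(n^2)$. Uniformly over $\mathcal P(\X)\times\mathcal P(\Y)$, the mixture test has size $\alpha+o(1)$ and the 3-c test has size at most $\bar\alpha+o(1)$.
\item[(b)] Use any spaces and any marginal width rule, and increase both critical values by $h_n/n$, where $h_n\to\infty$. Uniformly over all marginal laws, the two sizes are at most $\alpha+o(1)$ and $\bar\alpha+o(1)$, respectively.
\end{enumerate}
\end{cor}

\section{Applications to high-dimensional and functional data}

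\subsection{The index of a sample space}

\begin{thm}\label{geom}
With universal implied constants,
\[
D(\R^p)\asymp p\quad\text{and}\quad D(\ell_1^p)\asymp p\log(2p).
\]
Further, $D(\X)=\infty$ if and only if, for every $N$ and every $\eta>0$, the space $\X$ contains $N$ distinct points whose pairwise distances are all within a factor $1+\eta$ of one another.
\end{thm}

Hence the exact condition in Theorem~\ref{main} is $pq=o(n^2)$ for Gaussian kernels on $\R^p\times\R^q$, and $pq\log(2p)\log(2q)=o(n^2)$ for $\ell_1$ Laplace kernels. With Gaussian kernels and a scalar $y$, the dimension of $x$ may be almost $n^2$. For functional data, $D(L^2[0,1])=\infty$, and the condition never holds.

\begin{rem}
The upper bounds use the trace--rank inequality, as do known bounds on equilateral sets. In particular, the order $p\log p$ appears in the bound of Alon and Pudl\'ak (2003) for equilateral sets in $\ell_1^p$; see also Ge et al.\ (2026). Theorem~\ref{geom} concerns arbitrary laws, and for these it shows that the logarithm is necessary.
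\end{rem}

\subsection{Size beyond the threshold}

The proof of Theorem~\ref{main}(b) uses the median rule and the term $\gamma a^\top b$. Part (a) below shows that the Euclidean threshold does not depend on either choice.

\begin{thm}\label{fail}
Let $\X=\R^p$ and $\Y=\R^q$ with $\min(p,q)\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $\liminf pq/n^2>0$. There are $\alpha_0>0$ and a sequence of null laws with marginals in $\mathcal P(\X)$ and $\mathcal P(\Y)$ under which, for every $\alpha<\alpha_0$, both tests have size at least $\sqrt\alpha-o(1)$. This holds for all data-dependent widths and every $\gamma\in[0,5]$.
\item[(b)] Suppose that $pq/n^2\to\infty$, and use $T_n$ with the median rule. There is a sequence of such null laws under which $W\to\infty$ in probability. Thus the size of both tests tends to one at every level $\alpha\in(0,1)$.
\end{enumerate}
\end{thm}

\begin{rem}
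In part (b), a vanishing fraction of the $x_i$ have slightly smaller norm than the rest, and a vanishing fraction of the $y_i$ have slightly larger norm. Taking $\sqrt2\cos(j\pi t)$ as basis vectors turns both examples into laws of smooth curves, so both conclusions hold in $L^2[0,1]$.
\end{rem}

\section{Concluding remarks}

We have determined when a chi-squared-type mixture can replace the permutation distribution of HSIC without knowledge of the marginals. The answer depends on the two spaces only through the product of their indices. It is a worst-case statement, and it is consistent with the good performance that Zhang and Zhu (2023) report for particular models and their own data-driven width. The correction in Corollary~\ref{size}(b) with $h_n=\log n$ vanishes in the fixed-distribution limit, but it may cost power beyond the threshold. We have found the exact worst-case order of the variance error. We have not found the exact order of $\Delta_n$, and our constants are not meant for numerical use.

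\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma~\ref{rows}]
The entry bound follows from $|a_i|\le1$ and $c_n\le3/2$. Let $H=I-\mathbf 1\mathbf 1^\top/n$, and let $\Lambda$ be diagonal with entries $1-\bar K-2c_na_i$, so that $\|\Lambda\|\le4$. Writing $K$ for the Gram matrix,
\[
A=K-\bar K\mathbf 1\mathbf 1^\top-c_n(a\mathbf 1^\top+\mathbf 1a^\top)-\Lambda .
\]
Hence $A=HAH=HKH-H\Lambda H$. It follows that $G=A+4I$ is positive semidefinite and that $\|G\|$ and $\|HKH\|$ are at most $4\nu_x$. Therefore $\sum_jA_{ij}^2\le(G^2)_{ii}\le\|G\|G_{ii}\le16\nu_x$.

For every vector $u$, we have $\|HKu\|^2\le\|HKH\|\,u^\top Ku$. Taking $u=\mathbf 1$ gives $(n-1)^2\|a\|^2\le4\nu_xn^2$. Taking the $i$th unit vector gives the last claim, because $r_i$ minimizes $t\mapsto\sum_{j\ne i}(K_{ij}-t)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{perm}]
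Put $\hat S=n(\hat T-\hat M_1\hat N_1)$ and $\mu=\max(1,\nu_x\nu_y/n)$. By (\ref{pyth}), $\nu_x,\nu_y\le2n$, $\mu\le4n$, and $\mu\le3+1/\hat\tau$. We show that, for every data set,
\begin{equation}\label{mom}
\E^*|\hat S|^k\le C_k\mu^k,\qquad |\E^*S^k-\E^*\hat S^k|\le C_k\mu^{k-1}.
\end{equation}
Since $W=\hat\tau S/\sqrt2$ and $Q=\hat\tau\hat S/\sqrt2$, this gives the moment bound. The first inequality holds because $\hat S$ is a centered Gaussian quadratic form with variance at most $C\mu^2$. For the second we may assume $n\ge2k$.

\emph{Expansion.} Add an index $0$, with $A_{0i}=A_{i0}=a_i$ and $A_{00}=0$, and extend $B$ in the same way. Expand the $k$th power of (\ref{dec}), and group the terms by the types of their factors and the pattern of equalities among their indices. Each pattern is a multigraph $G$ with $k$ edges, a root $0$, and $v$ further vertices. The $k_0$ edges at the root come from the factors $\gamma a^\top b$. With $(n)_v=n!/(n-v)!$,
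\begin{equation}\label{graph}
\E^*S^k=\sum_G\gamma^{k_0}\frac{I_x(G)I_y(G)}{(n)_v},\qquad I_x(G)=\sum_\varphi\prod_{uw\in G}A_{\varphi(u)\varphi(w)} .
\end{equation}
Here $\varphi$ fixes $0$ and maps the other vertices injectively into $\{1,\ldots,n\}$, and $I_y$ is defined from $B$. Graphs with loops contribute zero and are discarded. A \emph{leaf} is a non-root vertex of degree one.

\emph{Graphs without leaves.} We claim that $|I_x(G)|\le C_k\nu_x^v$. Let $F$ be the matrix of absolute values of the extended matrix $A$. By Lemma~\ref{rows}, its entries are at most $4$, its rows have norm at most $C\sqrt{\nu_x}$, and $\|F\|_F\le C\nu_x$. Hence
\begin{equation}\label{ear}
\tr F^j\le(C\nu_x)^j\quad(j\ge2),\qquad \max_{u,w}(F^{j+1})_{uw}\le(C\nu_x)^j\quad(j\ge1).
\end{equation}
Cover the vertices in stages, starting with the root. If the uncovered vertices span a cycle, possibly a double edge, cover that cycle. Otherwise they span a forest. Cover a maximal path in it, possibly a single vertex. All degrees are at least two, so this path is joined at its two ends, by two distinct edges, to vertices covered earlier.

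When all vertices are covered, bound the unused edges by $4$, drop injectivity, and sum over the stages in reverse order. By (\ref{ear}), a stage with $j$ vertices contributes at most $(C\nu_x)^j$. This proves the claim. A graph without leaves has $v\le k$, and those with $v<k$ contribute at most $C_k\mu^{k-1}$ to (\ref{graph}).

\emph{Graphs with a leaf.} We have $\sum_{i=1}^nA_{ji}=0$ for $0\le j\le n$. Summing over the label of a leaf therefore gives $I_x(G)=-\sum I_x(G')$, where $G'$ runs over the graphs obtained by merging the leaf with another non-root vertex. Repeat until no leaf remains. The claim then gives $|I_x(G)|\le C_k\nu_x^m$ with $m=\min(v-1,k)$. The contribution of $G$ is at most $C_kn^{m-v}\mu^m\le C_k\mu^k/n\le C_k\mu^{k-1}$.

\emph{Main terms.} The remaining graphs have no leaves and $v=k$. They have no edge at the root and are disjoint unions of cycles, of lengths $l_1,l_2,\ldots$. Their patterns are exactly the pairings of the $2k$ indices that pair no factor with itself. Dropping injectivity in $I_x(G)$ gives $\prod_j\tr A^{l_j}$, where $A$ is again the $n\times n$ matrix. The added terms come from leafless graphs with fewer than $k$ vertices. Together with $\|A^*-A\|_F\le2$, this yields
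\[
\Big|I_x(G)-\prod_j\tr(A^{*l_j})\Big|\le C_k\nu_x^{k-1}.
\]
Since $\nu_x,\nu_y\le2n$, these graphs contribute
\[
(n-1)^{-k}\sum_G\prod_j\tr(A^{*l_j})\tr(B^{*l_j})
\]
up to an error of at most $C_k\mu^{k-1}$. By Wick's formula this expression is $\E^*\hat S^k$. This proves (\ref{mom}).

\emph{Distribution functions.} Take any sequence of data sets and values of $\gamma$ with $\hat\tau\to0$. The variables $Q$ are centered Gaussian quadratic forms with variance one. They satisfy $\E^*e^{c|Q|}\le C$ and, by Carbery and Wright (2001, Theorem~8), $\sup_t\Pr^*(|Q-t|\le u)\le C\sqrt u$. Every subsequence thus has a further subsequence along which $Q$ converges, with all moments, to a continuous law determined by its moments. The moment bound gives $W$ the same limit, so $\Delta_n\to0$ by P\'olya's theorem. We may take $\omega(t)$ to be the supremum of $\Delta_n$ over all cases with $\hat\tau\le t$.
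\end{proof}

We record two sets of facts for later use. For $k=2$, the double edge, the path, and two disjoint edges arise from $2$, $4$, and $1$ patterns. They have $I_x=\|A\|_F^2$, $-\|A\|_F^2$, and $2\|A\|_F^2$. Graphs with one root edge have $I_x=0$, and those with two have $I_x=\pm\|a\|^2$. Thus the two terms of (\ref{dec}) are uncorrelated under permutation, and
\begin{equation}\label{var}
\E^*\Big(\sum_{i\ne j}A_{ij}B_{ij}\Big)^2=\frac{2\|A\|_F^2\|B\|_F^2}{n(n-3)},\qquad \E^*(a^\top b)^2=\frac{\|a\|^2\|b\|^2}{n-1}.
\end{equation}
The second identity holds for any two centered vectors. These formulas are known (Mantel, 1967; X.~Zhang, 2026).

Next, let $\phi$ be a feature map of $K$. Then $s=\sqrt{M_2}\le1$ is the Hilbert--Schmidt norm of $\Cov\phi(x)$, and it bounds the operator norm. We have $\|\E\phi\|\le1$, and $\|\phi(x)-\E\phi\|^2\le2$ for every $x$. In particular $\Var\{\E_{x'}K(x,x')\}\le s$. Hence
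\begin{equation}\label{pop}
|\tilde K|\le2,\qquad \sup_x\E_{x'}\tilde K^2(x,x')\le2s,\qquad \Var K(x,x')\le s^2+2s\le3s .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{width}]
Write $\nu=\nu_x$, and use primes for the second width. Then $K'_{ij}=f(K_{ij})$ with $f(t)=t^\theta$ for some $\theta>0$. We show that $\nu'\le C\nu$. Since $\nu'\le2n$, we may assume $\nu\le c_0n$ for a small universal $c_0$.

By (\ref{pyth}) and Lemma~\ref{rows}, $\sum_{i\ne j}(K_{ij}-\bar K)^2\le Cn\nu$. So at least $95\%$ of the pairs have $K_{ij}\in[0.05,0.95]$. It follows that
\[
0.1\le\bar K'\le0.05+0.95^\theta,\qquad 0.9\ge\bar K'\ge0.95\cdot0.05^\theta,
\]
and hence $c\le\theta\le C$. Therefore $|f''|\le C$ on $[0.05,0.95]$, and $|f(t)-f(u)|\le C|t-u|$ for all $t\in[0,1]$ and $u\in[0.05,0.95]$.

Put $t_i=c_na_i$, so that $K_{ij}=\bar K+t_i+t_j+A_{ij}$, and let $O=\{i:|t_i|>1/40\}$. Lemma~\ref{rows} gives $|O|\le C\nu$. Define
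\[
g_i=\begin{cases}f(\bar K+t_i)-f(\bar K),&i\notin O,\\ r_i'-f(\bar K),&i\in O,\end{cases}
\qquad \Xi_{ij}=K'_{ij}-f(\bar K)-g_i-g_j .
\]
Then $\sum_ig_i^2\le C\nu$. The least-squares property gives $\|A'\|_F^2\le\sum_{i\ne j}\Xi_{ij}^2$.

If $i,j\notin O$, then $\bar K+t_i+t_j\in[0.05,0.95]$, so $|\Xi_{ij}|\le C(|A_{ij}|+|t_it_j|)$. These pairs contribute at most $C\nu^2$. If $i\in O$, then $\Xi_{ij}=K'_{ij}-r_i'-g_j$. Lemma~\ref{rows}, applied at the second width, gives $\sum_{j\ne i}\Xi_{ij}^2\le C(\nu'+\nu)$. Summing and using symmetry, we obtain $\nu'^2\le C\nu^2+C\nu\nu'$. Hence $\nu'\le C\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) We may assume that $\tau_n$ is below a small universal constant. Let $\sigma_0$ be a median of $\|x-x'\|$, which is positive. At this width $0.3\le\E K\le0.81$. Hence $s\ge D(\X)^{-1/2}$ and $ns\ge1/\tau_n$.

Still at width $\sigma_0$, write $\tilde K_{ij}=\tilde K(x_i,x_j)$ and $V=\sum_{i\ne j}\tilde K_{ij}^2$. Then $\E V=n(n-1)s^2$. The variance formula for U-statistics and (\ref{pop}) give $\Var V\le8n^3s^3+8n^2s^2$. So $V\ge\frac34\E V$ except with probability $C/(ns)$.

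The arrays $K_{ij}$ and $\tilde K_{ij}$ differ by an additive array, so they have the same residual $A$. Applying the identity in (\ref{pyth}) to $\tilde K_{ij}$ gives
\[
0\le V-\|A\|_F^2\le\frac2{n-2}\sum_i\Big(\sum_{j\ne i}\tilde K_{ij}\Big)^2 .
\]
The right side has mean $2\E V/(n-2)$, so it is at most $\frac14\E V$ except with probability $C/n$. On these two events, $\|A\|_F\ge ns/2$.

Except with probability $C/n$, both $\sigma_0$ and the sample median give $\bar K\in[0.1,0.9]$. Lemma~\ref{width} then gives $\nu_x\ge cns$ at the sample median. As $ns$ is large, $\hat M_2\ge cs^2\ge c/D(\X)$. The same argument applies to $\hat N_2$. The exceptional probabilities sum to at most $C\tau_n$.

(b) We first prove the following. For $1\le d\le\min\{D(\X),n^2\}$ there is $P_x\in\mathcal P(\X)$ such that, at the median width and with probability at least $c$,
\begin{equation}\label{ext}
\|a\|^2\ge cn/\sqrt d,\qquad \nu_x\le Cn/\sqrt d .
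\end{equation}
Let $d_0$ be a large universal constant. If $d\le d_0$, let $P_0$ be uniform on ten points of $\X$. If $d>d_0$, choose $(P_0,\sigma)$ in (\ref{index}) with $M_2\le2/d$. In the second case $K=1$ on ties and $\E K\le7/8$, so (\ref{pop}) bounds the probability of a tie by $192\sqrt{2/d}$. In both cases this probability is at most $0.1$.

Choose a ball of radius $\varrho$ with $P_0$-probability at least $1-n^{-2}$, and a point $z\in\X$ at distance at least $10\varrho$ from it. Put
\[
P_x=(1-\epsilon)P_0+\epsilon\delta_z,\qquad \epsilon=1/(200\sqrt d).
\]
Then $P_x\in\mathcal P(\X)$. Let $m$ be the number of observations drawn from $\delta_z$. Since $n\epsilon\ge1/200$, the Paley--Zygmund inequality gives $\Pr(m\ge n\epsilon/2)\ge1/804$. Except with probability $C/n$, we have $m\le n/10$, the other observations lie in the ball, and the sample median lies in $(0,2\varrho]$. Then $\bar K\ge0.3$, while $r_i\le0.11$ whenever $x_i=z$. Hence $\|a\|^2\ge cm$.

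The second bound in (\ref{ext}) is trivial if $d\le d_0$. Otherwise, work at the width $\sigma$. The covariance operator of $\phi$ under $P_x$ is $1-\epsilon$ times that under $P_0$, plus a rank-one operator of norm at most $2\epsilon$. Thus $M_2\le C/d$ and $0.115\le\E K\le0.885$ under $P_x$. Since $\E\|A\|_F^2\le n^2M_2$, we have $\nu_x\le Cn/\sqrt d$ and $\bar K\in[0.1,0.9]$, except with probability $1/2000+C/n$. Lemma~\ref{width} transfers the bound to the sample median. This proves (\ref{ext}).

Now choose $d_x\in[1,D(\X)]$ and $d_y\in[1,D(\Y)]$ with $d_xd_y=n^2\tau_n^2$, and apply (\ref{ext}) to both samples. With probability at least $c$,
\[
\mu\le C/\tau_n,\qquad \|a\|^2\|b\|^2/n\ge c/\tau_n .
\]
We have $\E^*\hat S^2=2\|A^*\|_F^2\|B^*\|_F^2/(n-1)^2$. By (\ref{pyth}), (\ref{var}), and Lemma~\ref{rows},
\[
\E^*S^2-\E^*\hat S^2\ge\frac{16\|a\|^2\|b\|^2}{n-1}-\frac{C\nu_x\nu_y(\nu_x+\nu_y)}{n^3}\ge\frac{c}{\tau_n}-\frac C{n\tau_n}.
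\]
For $n\ge C$ this is at least $c/\tau_n$. Dividing by $\E^*\hat S^2\le C/\tau_n^2$ gives the first assertion. By (\ref{mom}), $\tau_nS$ and $\tau_n\hat S$ have fourth moments at most $C$. Therefore
\[
c\tau_n\le\E^*(\tau_nS)^2-\E^*(\tau_n\hat S)^2\le\int_0^\infty2t\min(2\Delta_n,Ct^{-4})\,dt\le C\sqrt{\Delta_n},
\]
which gives the second.

Finally, parts (a) and (b) and Theorem~\ref{perm} give $c\tau_n^2\le\sup\E\Delta_n\le\omega(C\tau_n)+C\tau_n$. This proves the equivalence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{size}]
The critical values are invariant under permutation, so the size is the expected rejection probability under $\Pr^*$. Consider any sequence of data sets with $\hat\tau\to0$. By Theorem~\ref{perm}, this probability tends to $\alpha$ for the mixture test.

For the 3-c test, write $Q=\sum w_{ij}(Z_{ij}^2-1)$, where $\sum w_{ij}^2=1/2$. The eigenvalues of $A^*$ and $B^*$ are at least $-6$. By (\ref{pyth}), their Frobenius norms are at least $c/\hat\tau$. Hence $w_{ij}\ge-C\hat\tau$. Let $Q^+$ have coefficients $|w_{ij}|$. The negative coefficients are uniformly small, so along subsequences their contribution has a centered, possibly degenerate, normal limit. Thus $Q$ and $Q^+$ have the same subsequential limits, and these are continuous. The skewnesses of $Q^+$, $Q$, and $R$ are bounded and differ by $o(1)$. The standardized 3-c critical value is a continuous function of the skewness, including at zero. So the rejection probability has upper limit at most $\bar\alpha$. Part (a) now follows from Theorem~\ref{main}(a).

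For (b), the preceding argument covers the data sets with $\hat\tau\le h_n^{-1/2}$. For the others, $\mu\le3+\sqrt{h_n}$, and (\ref{mom}) gives $\E^*S^2\le Ch_n$. Standardized quantiles are bounded by a constant $C_\alpha$, so rejection requires $S>h_n-C_\alpha\sqrt{2h_n}$. This has probability $O(1/h_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{geom}]
We embed $\ell_1^p$ in $L^2(\R)^p$ by sending the $k$th coordinate to the indicator of the interval between $0$ and $x_k$. Norms and inner products below are those of the ambient Hilbert space.

\emph{Upper bounds.} Take $(P,\sigma)$ as in (\ref{index}). Rescaling and translating the coordinates, we may assume that $\sigma=1$ and $\E w(x)\ge1/8$, where $w(x)=e^{-\|x\|^2/2}$. Put $g(x)=w(x)(1,x)$, so that $\|g\|\le1$. The expansion $K(x,x')=w(x)w(x')\sum_j\langle x,x'\rangle^j/j!$ shows that $g$ is an orthogonal projection of a feature map of $K$. For every orthogonal projection $\Pi$ of rank $m$,
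\begin{equation}\label{rank}
M_2\ge\|\Pi\Cov(g)\Pi\|_F^2\ge m^{-1}\big\{\E\|\Pi(g-\E g)\|^2\big\}^2 .
\end{equation}
Let $\eta=\E\|g-\E g\|^2$. Then $\Pr(w<1/16)\le256\eta$. If $w(x),w(x')\ge1/16$, then $\|x-x'\|\le272\|g(x)-g(x')\|$. Since $1-K\le\min(1,\|x-x'\|^2/2)$,
\[
1/8\le\E(1-K)\le(512+272^2)\eta .
\]
Thus $\eta\ge\eta_0$ for a universal $\eta_0>0$. For $\R^p$, take $\Pi=I$ in (\ref{rank}) to obtain $D(\R^p)\le Cp$.

For $\ell_1^p$, put $u=\eta_0/2$. Let $\Gamma$ consist of $0$ and the numbers $\pm(u/p)(1+u)^j$, $j\ge0$, that lie in $[-1/u,1/u]$. Let $\Pi$ project onto the span of all vectors $(1,\bar x)$ such that $\bar x$ has its coordinates in $\Gamma$. Its rank is at most $1+p|\Gamma|\le Cp\log(2p)$.

If $\|x\|^2\le1/u$, round each coordinate toward zero to a point of $\Gamma$. This gives $\bar x$ with $\|x-\bar x\|^2\le u(1+\|x\|^2)$, so $\|(I-\Pi)g(x)\|^2\le u$. If $\|x\|^2>1/u$, take $\bar x=0$ to get $\|(I-\Pi)g(x)\|^2\le\|x\|^2e^{-\|x\|^2}\le u$. Hence $\E\|\Pi(g-\E g)\|^2\ge\eta_0/2$, and (\ref{rank}) gives $D(\ell_1^p)\le Cp\log(2p)$.

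\emph{Lower bounds.} Take the uniform law on $N\ge2$ equidistant points, with $K=1/2$ between distinct points. Then $1/2\le\E K\le3/4$ and $M_2=(N-1)/(4N^2)$. With $N=p+1$ this gives $D(\R^p)\ge4p$.

For $\ell_1^p$ we may assume that $p$ is large. Put $J=\lfloor\frac12\log_2p\rfloor$ and $2\sigma^2=1$. Let the coordinates be independent, equal to $2^j/(pJ)$ with probability $2^{-j}$ for $1\le j\le J$, and zero otherwise. Write $U=\sum_kx_k$, $U'=\sum_kx_k'$, and $V=\sum_k\min(x_k,x_k')$. Then $K=e^{-U-U'+2V}$. A minimum equals $2^j/(pJ)$ with probability at most $4^{1-j}$. Therefore
\[
\E U=1,\qquad \Var U\le\frac{2}{\sqrt pJ^2},\qquad \E V\le\frac4J,\qquad \Var V\le\frac4{pJ}.
\]
In particular, $\E K\to e^{-2}\in(1/8,7/8)$. Let $K_0=e^{-U-U'+2\E V}$. Both $K$ and $K_0$ are bounded, so $|K-K_0|\le C|V-\E V|$. Centering is a contraction in $L^2(P\times P)$, and the centered version of $K_0$ has norm $e^{2\E V}\Var(e^{-U})\le C\Var U$. Hence $M_2\le C/(pJ)$, as required.

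\emph{Infinite index.} If $D(\X)=\infty$, then by (\ref{pop}) there are pairs $(P,\sigma)$ in (\ref{index}) with $\Var K\to0$. For fixed $N$, all kernel values among $N$ independent points are then within $o_p(1)$ of $\E K\in[1/8,7/8]$. The ratios of their distances therefore tend to one in probability. Conversely, the calculation for equidistant points and continuity give $D(\X)\ge4N$ for every $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fail}]
Let $e_1,e_2,\ldots$ be the standard basis vectors. We may decrease $p$ and $q$ by passing to subspaces.

(a) We may assume that $p,q\to\infty$ and $n/\sqrt{pq}\to\kappa\in[1,\infty)$. Put $\epsilon=p^{-1/2}$ and $\delta=q^{-1/2}$. Then $n\epsilon\to\infty$, $n\delta\to\infty$, and $n\epsilon\delta\to\kappa$. Let $x=e_1$ with probability $\epsilon$, and otherwise let $x$ be uniform on $e_2,\ldots,e_p$. Define $y$ likewise from $\delta$ and $q$.

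Changing a width only multiplies the centered kernel by a positive number, which affects neither test. So we may take $K_{ij}=1\{x_i=x_j\}$ and $L_{ij}=1\{y_i=y_j\}$. By orthogonality,
\[
S=\sum_{i\ne j}K_{ij}L_{ij}-n(n-1)\bar K\bar L-\{2c_n^2(n-2)-\gamma\}\Big(\sum_ir_ir_i^L-n\bar K\bar L\Big).
\]
For large $n$ the factor in braces lies in $[n,3n]$. Let $N$ be the number of pairs equal to $(e_1,e_1)$. Using also (\ref{pyth}),
\[
S\ge N(N-1)-3n\sum_ir_ir_i^L,\qquad \hat M_2\le\bar K,\qquad \hat N_2\le\bar L .
\]

Fix $m$, and condition on $N=m$ and on the positions of these $m$ pairs. The other pairs are i.i.d., with density at most $1+o(1)$ relative to $P_xP_y$. Each term of $r_ir_i^L$ is nonnegative and involves at most three of them. At the cost of a factor $1+o(1)$, we may therefore bound expectations as if they had law $P_xP_y$. Under that law $r_i$ and $r_i^L$ are independent, with $\E r_i\sim\epsilon$ at the $m$ special indices and $\E r_i\sim2\epsilon^2$ at the others. So the conditional means of $n\sum_ir_ir_i^L$, $\bar K/\epsilon^2$, and $\bar L/\delta^2$ are at most $m\kappa+4\kappa^2+o(1)$, $2+o(1)$, and $2+o(1)$.

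By Markov's inequality, for large $n$ and with conditional probability at least $1/2$,
\[
S\ge m(m-1)-21(m\kappa+4\kappa^2),\qquad n(2\hat M_2\hat N_2)^{1/2}\le20\kappa .
\]
Since $N$ is asymptotically Poisson with mean $\kappa$, for all large $m$ we have
\[
\liminf_{n\to\infty}\Pr\{W\ge m^2/(40\kappa)\}\ge\tfrac12e^{-\kappa}m^{-m}.
\]

The inequality $|\tr A^{*3}|\le\|A^*\|_F^3$ and its analogue for $B^*$ give $\hat d\ge1/9$. Thus the standardized $R$, like $Q$, has a uniformly bounded exponential moment. Both standardized critical values are therefore at most $C\log(1/\alpha)$ for $\alpha\le1/2$. Take $m=\lceil C\sqrt{\kappa\log(1/\alpha)}\,\rceil$ with a large enough $C$. As $\alpha\to0$, we have $m\log m=o(\log(1/\alpha))$. Hence the lower bound exceeds $\sqrt\alpha$ for all small $\alpha$.

(b) Assume $q\le p$. Replace $q$ by $\min(q,n)$, and then $p$ by $\min(p,\lfloor n^2/\sqrt q\rfloor)$. We still have $p\ge q\to\infty$, and now
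\[
q^{-1/4}\le\eta:=n/\sqrt{pq}\to0 .
\]
Put $h=\eta^{-1/4}$, $u=h^{-1/2}$, $\epsilon=h/\sqrt p$, and $\delta=h/\sqrt q$. Then $u$, $\epsilon$, $\delta$, and $n\epsilon\delta$ tend to zero, while $n/\sqrt p$, $n\epsilon$, and $n\delta$ tend to infinity.

Let $\xi$ and $\zeta$ be Bernoulli with means $\epsilon$ and $\delta$. Let $J$ and $J'$ be uniform on $\{1,\ldots,p\}$ and $\{1,\ldots,q\}$, with all four variables independent. Define
\[
x=\{1-4\log(1+u\xi)\}^{1/2}e_J,\qquad y=\{1-4\log(1-u\zeta)\}^{1/2}e_{J'} .
\]
With probability tending to one both sample medians equal $\sqrt2$, so we fix the widths at this value. For $J_i\ne J_j$ we have $K_{ij}=e^{-1/2}(1+u\xi_i)(1+u\xi_j)$. Hence, for all $i\ne j$,
\[
K_{ij}=e^{-1/2}(1+u\xi_i+u\xi_j)+\Xi_{ij},\qquad |\Xi_{ij}|\le u^2\xi_i\xi_j+1\{J_i=J_j\},
\]
and $\E\sum_{i\ne j}\Xi_{ij}^2\le4n^2/p$. The first term is additive, so $\|A\|_F$ and $\|A^*\|_F$ are $O_p(n/\sqrt p)$. The same holds for $B$ and $B^*$ with $q$ in place of $p$. By (\ref{var}),
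\begin{equation}\label{small}
\sum_{i\ne j}A_{ij}B_{ij}=O_p(\eta),\qquad n(\hat M_2\hat N_2)^{1/2}=O_p(\eta).
\end{equation}

Split $a=a^0+a^1$, where $a_i^0=e^{-1/2}u(\xi_i-\bar\xi)/c_n$ and $a^1$ is the vector of centered row means of $\Xi$. Then $\|a^0\|^2=O_p(n/\sqrt p)$ and $\|a^1\|^2=O_p(n/p)$. Split $b$ similarly, with $b_i^0=-e^{-1/2}u(\zeta_i-\bar\zeta)/c_n$. By (\ref{var}), each inner product involving $a^1$ or $b^1$ has permutation second moment $O_p(\eta/\sqrt q)=O_p(\eta^3)$. Each is therefore $o_p(\eta)$.

Since $n\epsilon\delta\to0$, we have $\sum_i\xi_i\zeta_i=0$ with probability tending to one. On this event,
\[
(a^0)^\top b^0=e^{-1}c_n^{-2}u^2n\bar\xi\bar\zeta=e^{-1}h\eta\{1+o_p(1)\}.
\]
Thus $S=4e^{-1}h\eta\{1+o_p(1)\}$. As $h\to\infty$, (\ref{small}) gives $W\to\infty$ in probability. Both standardized critical values are bounded for fixed $\alpha$, which completes the proof.
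\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Alon, N. and Pudl\'ak, P. (2003). Equilateral sets in $\ell_p^n$. \emph{Geometric and Functional Analysis}, 13, 467--482.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8, 233--248.
\item Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.
\item Gao, L., Fan, Y., Lv, J., and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. \emph{Annals of Statistics}, 49, 1999--2020.
\item Garreau, D., Jitkrittum, W., and Kanagawa, M. (2017). Large sample analysis of the median heuristic. arXiv:1707.07269.
\item Ge, H.-J., Xu, Z., and Zhou, Y. (2026). Kusner's conjecture: Exact values and linear bounds. arXiv:2606.03987.
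\item Gretton, A., Bousquet, O., Smola, A., and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic Learning Theory}, 63--77.
\item Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Sch\"olkopf, B., and Smola, A. (2007). A kernel statistical test of independence. In \emph{Advances in Neural Information Processing Systems 20}.
\item Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: Non-null CLTs and power universality. arXiv:2106.07725.
\item Huang, K. H., Liu, X., Duncan, A., and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. In \emph{Conference on Learning Theory}, 3827--3918.
\item Kazi-Aoual, F., Hitier, S., Sabatier, R., and Lebreton, J.-D. (1995). Refined approximations to permutation tests for multivariate inference. \emph{Computational Statistics and Data Analysis}, 20, 643--656.
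\item Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. \emph{Cancer Research}, 27, 209--220.
\item Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Transactions of the American Mathematical Society}, 44, 522--536.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2013). The distance correlation $t$-test of independence in high dimension. \emph{Journal of Multivariate Analysis}, 117, 193--213.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Annals of Statistics}, 42, 2382--2412.
\item Zhang, J.-T. (2005). Approximate and asymptotic distributions of chi-squared-type mixtures with applications. \emph{Journal of the American Statistical Association}, 100, 273--285.
\item Zhang, J.-T. and Zhu, T. (2023). A fast and accurate kernel-based independence test with applications to high-dimensional and functional data. arXiv:2301.00967.
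\item Zhang, Q., Filippi, S., Gretton, A., and Sejdinovic, D. (2018). Large-scale kernel methods for independence testing. \emph{Statistics and Computing}, 28, 113--130.
\item Zhang, X. (2026). U-centering as subset ANOVA: Edge regression and higher-order theory. arXiv:2608.01364.
\item Zhu, C., Zhang, X., Yao, S., and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. \emph{Annals of Statistics}, 48, 3366--3394.
\end{list}

\end{document}
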